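# Minimal Time Projections onto Closed Sets for Almost Every Orientation of the Dynamics

Claude

*Autonomous unpublished manuscript*

We study the solution map of the problem

$$\text{minimize}\quad\{t\ge 0:\ S\cap(x+t\,\theta F)\neq\emptyset\},$$

where $S\subseteq\mathbb R^n$ is nonempty and closed, $F$ is compact and convex with $0\in\operatorname{int}F$, and $\theta$ is a rotation. For a particular $\theta$, the point of contact can be nonunique for all $x\notin S$, or as irregular as an arbitrary continuous function. We prove that for almost every $\theta$ it is unique off a countably $(n-1)$-rectifiable set, belongs to $W^{\sigma,2}_{\rm loc}$ for all $\sigma<1/2$, and is stable in $L^2_{\rm loc}$ under perturbations of $S$ with every Hölder exponent below $1/2$. If in addition $S$ is proximally smooth or $F$ is of class $\mathcal C^{1,1}$, then for almost every $\theta$ it is differentiable at almost every $x$. For $n\ge3$, examples show that $1/2$ is optimal even in $L^1$, and that the last assertion fails for a target of class $\mathcal C^{1,\alpha}$ for all $\alpha<1$.

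## 1. Introduction

Let $n\ge2$, let $S\subseteq\mathbb R^n$ be nonempty and closed, and let $F\subset\mathbb R^n$ be compact and convex with $0\in\operatorname{int}F$. The minimal time function and the $F$-projection are

$$T(x)=\min\{t\ge0: S\cap(x+tF)\ne\emptyset\},\qquad \Pi_S^F(x)=S\cap(x+T(x)F).$$

Colombo and Wolenski [6] derived regularity of these objects from the way $S$ and $F$ meet at the point of contact. Their formula for the proximal subgradient of $T$ [6, Theorem 5.12] rests on the *upper Lipschitz property* at $x$: for some $k,\eta>0$,

$$\Pi_S^F(y)\subseteq\Pi_S^F(x)+k\|y-x\|\,\overline{\mathbb B}\qquad\text{whenever }\|y-x\|\le\eta. \tag{1}$$

They leave open whether (1) always holds for convex $S$. In their Examples 2, 3 and 7, the behavior of the projection comes from a careful alignment of $S$ with $F$. This suggests asking how much regularity remains if all hypotheses on the shapes are dropped and only the alignment is excluded. We therefore replace $F$ by $\theta F$ and allow a null set of rotations $\theta$ to be discarded.

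We first recall the related work. When $F$ is the Euclidean ball, the projection onto any closed set is almost everywhere the gradient of a convex function. Erdős [7] showed that it is unique off a set of dimension at most $n-1$, and Asplund [1] that it is differentiable almost everywhere. Chazal, Cohen-Steiner and Mérigot [3] proved that, in the mean over $x$, it is a $\frac12$-Hölder function of $S$. Zajíček [16] extended the uniqueness theorem to strictly convex norms, and Kolasiński and Santilli [12] developed the differentiability theory for uniformly convex $\mathcal C^2$ norms. Well-posedness under conditions linking $S$ with $F$ is studied in [5, 6, 11].

When both sets are convex, the projection is unique for almost every rotation, by the method of Ewald, Larman and Rogers (see [8] and [15, §2.3]). Bárány, Hug and Schneider [2] showed that a unique projection onto a convex set in $\mathbb R^3$ need not be Lipschitz. We know of no earlier estimate that allows both an arbitrary closed $S$ and an arbitrary $F$.

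The present paper shows that, after a generic rotation, the Euclidean uniqueness and stability theorems hold for every $F$. The main estimate is

$$\int_{SO(n)}\int_X\big\|\Pi_S^{\theta F}(x)-\Pi_{S'}^{\theta F}(x)\big\|^2\,dx\,d\theta\ \le\ C R^{n+1}d_H(S,S').$$

Here $X$ is a ball of radius $R$ centered in $S$, the Hausdorff distance $d_H(S,S')$ is at most $R$, and $C$ depends only on $n$ and $\|F\|\,\|F^\circ\|$. In particular, for almost every $\theta$ the projection has every fractional derivative of order below $1/2$. Asplund's theorem behaves differently. It holds for almost every $\theta$ if either $S$ is proximally smooth or $F$ is of class $\mathcal C^{1,1}$, but for $n\ge3$ it can fail for almost every $\theta$ otherwise. We work in finite dimensions throughout, since Haar measure is essential.

The difficulty is that $T$ need not be semiconcave when $F$ has corners, so there is no convex function whose gradient is the projection. Instead we attach a rigid velocity field to each possible point of contact, in such a way that the field selected by the actual contact has nonnegative divergence on the group of motions. An integration by parts, modeled on the comparison of convex gradients in [3], then gives the estimate.

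Section 2 constructs these fields. Section 3 treats uniqueness, and Section 4 contains the stability results. Section 5 concerns property (1) and the subgradient formula. Section 6 gives examples showing that the results are sharp.

## 2. Preliminaries

### 2.1. Notation

Let $\rho_F$ be the gauge of $F$, let $F^\circ$ be its polar, and write $\|A\|=\sup_{a\in A}\|a\|$. Dilating $F$ does not change the projection. In Sections 2–5 we therefore assume $\|F\|=1$ and put $\kappa=\|F^\circ\|\ge1$, so that

$$\|v\|\le\rho_F(v)\le\kappa\|v\|.$$

The notation $a\lesssim b$ means $a\le Cb$ with $C=C(n,\kappa)$. We write $B(p,r)$ for a closed ball and $d_S$ for the Euclidean distance to $S$.

Give $G=\mathbb R^n\times SO(n)$ the measure $d\mu=dx\,d\theta$, where $d\theta$ is the Haar probability measure. For $g=(x,\theta)$ set

$$T_s(g)=\rho_{\theta F}(s-x),\qquad T_S(g)=\min_{s\in S}T_s(g),\qquad \Pi_S(g)=\Pi_S^{\theta F}(x).$$

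The function $T_S$ is locally Lipschitz on $G$. The map $\Pi_S$ is locally bounded, with nonempty values and closed graph. Moreover,

$$d_S(x)\le T_S(g)\le\kappa\, d_S(x),\qquad |T_S-T_{S'}|\le\kappa\, d_H(S,S').$$

Let $D_s(g)=\partial\rho_{\theta F}(s-x)$ be the convex subdifferential. Each $\xi\in D_s(g)$ satisfies $\langle\xi,s-x\rangle=T_s(g)$ and $\langle\xi,v\rangle\le\rho_{\theta F}(v)$ for all $v$. Hence

$$\|\xi\|\le\kappa,\qquad \langle\xi,s-s'\rangle\ge T_s(g)-T_{s'}(g)\quad\text{for all }s'. \tag{2}$$

### 2.2. Derivatives along rigid motions

A motion $\Phi(z)=c+Qz$ with $Q\in SO(n)$ acts on $G$ by $\Phi(x,\theta)=(\Phi(x),Q\theta)$. This action preserves $\mu$, and $T_{\Phi(s)}(\Phi g)=T_s(g)$.

A *rigid field* is a map $Y(z)=c+\Omega z$ with $\Omega$ skew-symmetric. Its flow consists of motions. It therefore induces a smooth divergence-free vector field on $G$, which vanishes nowhere if $Y\ne0$. We write $Yu$ for the derivative of a function $u$ on $G$ along this vector field.

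**Proposition 2.1.** *Suppose $T_S$ is differentiable at $g=(x,\theta)$, with $x\notin S$, and put $\xi=-\nabla_xT_S(g)$. Then $\Pi_S(g)$ is a single point $s$, we have $\xi\in D_s(g)$, and*

$$YT_S(g)=-\langle\xi,Y(s)\rangle\qquad\text{for every rigid field }Y. \tag{3}$$

*Moreover $\|\xi\|\ge1$, and for every $e\in\mathbb R^n$,*

$$\|\xi\|^2\langle e,s-x\rangle=T_S(g)\langle\xi,e\rangle-Y^eT_S(g), \tag{4}$$

*where $Y^e(z)=\langle e,z-x\rangle\xi-\langle\xi,z-x\rangle e$.*

**Proof.** Take any $s\in\Pi_S(g)$. The convex function $T_s(\cdot,\theta)$ lies above $T_S(\cdot,\theta)$ and touches it at $x$, so $\xi\in D_s(g)$. In particular $\langle\xi,s-x\rangle=T_S(g)\ge\|s-x\|$, which gives $\|\xi\|\ge1$.

If $Y(s)=0$, then $T_s$ is constant along the flow of $Y$. Thus $T_S$ attains its maximum over the orbit at $g$, and $YT_S(g)=0$. A general $Y$ is the sum of such a field and the constant field $Y(s)$, and (3) follows.

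Taking $Y=Y^e$ gives (4). This formula determines $s$, which is therefore unique. □

By Rademacher's theorem, $\Pi_S$ is a singleton $\mu$-almost everywhere. It is continuous relative to the set where it is a singleton, and inside integrals we treat it as a measurable function.

### 2.3. Two monotonicity inequalities

Fix $p\ne x_0$ and put $a=(p-x_0)/\|p-x_0\|$. Let $0<r\le\|p-x_0\|/(8\kappa)$, and let $g=(x,\theta)$ with $x\in B(x_0,r)$. If $s\in B(p,r)$ and $\xi\in D_s(g)$, then

$$\langle\xi,p-x_0\rangle\ge\|s-x\|-2\kappa r\ge\|p-x_0\|-4\kappa r.$$

Therefore

$$\langle\xi,a\rangle\ge\tfrac12. \tag{5}$$

The next two propositions use this setting. The first deals with nearby points of contact and is the basis of the stability theory.

**Proposition 2.2.** *Assume also $r\le1/2$. For $s\in B(p,r)$ define the rigid field*

$$Y_s(z)=\big(1-\langle a,z-p\rangle\big)(s-p)+\big(\langle s-p,z-p\rangle-\tfrac12\|s-p\|^2\big)a.$$

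*Let $s,s'\in B(p,r)$, $\xi\in D_s(g)$, $\xi'\in D_{s'}(g)$ and $Z=Y_s-Y_{s'}$. Then*

$$\langle\xi,Z(s)\rangle-\langle\xi',Z(s')\rangle\ \ge\ \tfrac12\|s-s'\|^2-|T_s(g)-T_{s'}(g)|.$$

**Proof.** Take $p=0$. The linear part $z\mapsto\langle s,z\rangle a-\langle a,z\rangle s$ of $Y_s$ is skew, so $Y_s$ is rigid. With $w=s-s'$ we have

$$Z(s)=(1-\langle a,s\rangle)w+\tfrac12\|w\|^2a,\qquad Z(s')=(1-\langle a,s'\rangle)w-\tfrac12\|w\|^2a.$$

The left side of the asserted inequality is therefore

$$(1-\langle a,s\rangle)\langle\xi,w\rangle+(1-\langle a,s'\rangle)\langle\xi',-w\rangle+\tfrac12\|w\|^2\langle\xi+\xi',a\rangle.$$

Both coefficients in parentheses are positive. By (2) and (5), the expression is at least

$$-\langle a,w\rangle\big(T_s(g)-T_{s'}(g)\big)+\tfrac12\|w\|^2.$$

It remains to note that $\|w\|\le1$. □

**Remark.** For $p=0$, the field $Y_s$ has the same value and the same infinitesimal rotation at $s$ as the conformal field $z\mapsto z-\langle a,z\rangle z+\frac12\|z\|^2a$. Conformality makes the first order part of $Z(s)$ parallel to $s-s'$, which is the direction in which (2) provides a sign. No control of $\xi-\xi'$ is then needed.

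The second inequality deals with distant points of contact.

**Proposition 2.3.** *Let $d=\|p-p'\|>0$, and assume also $r\le d/(32\kappa)$. Put $e=(p-p')/d$, $\lambda=1+\langle a,e\rangle$, and*

$$Y(z)=\lambda e+d^{-1}\big(\langle e,z-p'\rangle a-\langle a,z-p'\rangle e\big).$$

*If $s\in B(p,r)$, $s'\in B(p',r)$, $\xi\in D_s(g)$ and $\xi'\in D_{s'}(g)$, then*

$$\langle\xi,Y(s)\rangle-\langle\xi',Y(s')\rangle\ \ge\ \tfrac14-\tfrac3d\,|T_s(g)-T_{s'}(g)|.$$

**Proof.** The rigid field $Y$ is $1/d$-Lipschitz, with $Y(p)=a+e$ and $Y(p')=\lambda e$, where $0\le\lambda\le2$. Put $\tau=|T_s(g)-T_{s'}(g)|$. By (2), both $\langle\xi,e\rangle$ and $\langle\xi',-e\rangle$ are at least $-(\tau+2\kappa r)/d$. Using (5), the left side is at least

$$\frac12-\frac{3(\tau+2\kappa r)}d-\frac{2\kappa r}d\ \ge\ \frac14-\frac{3\tau}d.\qquad\square$$

## 3. Uniqueness of the $F$-projection

The following is the analogue of the theorems of Erdős and Zajíček, without strict convexity.

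**Theorem 3.1.** *Let $S$ be nonempty and closed. The set of $g$ for which $\Pi_S(g)$ is not a singleton is covered by countably many Lipschitz hypersurfaces of $G$. For almost every $\theta$, the set of $x$ for which $\Pi_S^{\theta F}(x)$ is not a singleton is countably $(\mathcal H^{n-1},n-1)$-rectifiable.*

**Proof.** Choose rational data $x_0,p,p',r$ as in Proposition 2.3, such that $S_1=S\cap B(p,r)$ and $S_2=S\cap B(p',r)$ are nonempty. Put

$$u=T_{S_1}-T_{S_2},\qquad V=\{(x,\theta):\|x-x_0\|<r,\ x\notin S\}.$$

Every $g$ with two distinct projections belongs to $V\cap\{u=0\}$ for one of these countably many choices.

Propositions 2.1 and 2.3 give $Yu\le-\frac14+3|u|/d$ almost everywhere in $V$. Near a zero of $u$, take box coordinates in which $Y$ is the first coordinate field. Then $\partial_1u\le-1/8$ almost everywhere. By Fubini's theorem and continuity, $u$ decreases at rate at least $1/8$ along every line in that direction. As $u$ is Lipschitz, its zero set lies locally in a Lipschitz graph.

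For the second assertion, apply the slicing theorem for rectifiable sets [9, 3.2.22] to these hypersurfaces and the map $(x,\theta)\mapsto\theta$. □

## 4. Stability of the $F$-projection

### 4.1. An integral estimate

We first convert pointwise inequalities like those of Section 2.3 into integral bounds.

**Proposition 4.1.** *Let $U=B(x_0,r)$, and let $\Sigma$ be a compact set disjoint from $U$. Let $\omega:\Sigma\times\Sigma\to[0,\infty)$ be continuous, and let $Y_s$, $s\in\Sigma$, be rigid fields with $\|Y_s\|\le M$ on $U$. Suppose that for all $s,s'\in\Sigma$,*

$$(Y_s-Y_{s'})(T_s-T_{s'})\le-\omega(s,s')+M|T_s-T_{s'}|\quad\text{a.e. in }U\times SO(n). \tag{6}$$

*Then, for all nonempty compact $S,S'\subseteq\Sigma$ and all $\delta>0$,*

$$\int_{\{x\in B(x_0,r/2),\ |T_S-T_{S'}|<\delta\}}\omega(\Pi_S,\Pi_{S'})\,d\mu\le C(n,r,M)\,\delta.$$

**Proof.** Approximate $S$ and $S'$ in the Hausdorff distance by finite subsets. The minimal time functions converge everywhere, and the projections converge almost everywhere. By Fatou's lemma we may thus assume that $S$ and $S'$ are finite.

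*Step 1: the selected field has nonnegative divergence.* We claim that

$$\int (Y_{\Pi_S(g)}\psi)(g)\,d\mu(g)\le0 \tag{7}$$

for every Lipschitz function $\psi\ge0$ with compact support in $\operatorname{int}U\times SO(n)$.

For $\beta>0$ put $q_s=e^{-\beta T_s}/\sum_{s'\in S}e^{-\beta T_{s'}}$. Then, almost everywhere,

$$Y_sq_s=-\beta\sum_{s'\in S}q_sq_{s'}\,Y_s(T_s-T_{s'}).$$

Each $Y_s$ is divergence-free. Integrating by parts and symmetrizing in $s,s'$, we obtain

$$\begin{aligned}\int\sum_s q_s\,Y_s\psi\,d\mu&=\frac\beta2\int\psi\sum_{s,s'}q_sq_{s'}\,(Y_s-Y_{s'})(T_s-T_{s'})\,d\mu\\&\le\frac M2\int\psi\sum_{s,s'}\beta|T_s-T_{s'}|\,e^{-\beta|T_s-T_{s'}|}\,d\mu.\end{aligned}$$

The inequality uses (6) and $q_sq_{s'}\le e^{-\beta|T_s-T_{s'}|}$. As $\beta\to\infty$, the last integral tends to zero by dominated convergence. Also, $q_s$ tends almost everywhere to the indicator of $\{\Pi_S=s\}$. This proves (7).

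*Step 2: comparison.* Let $u$ be $T_S-T_{S'}$ truncated to $[-\delta,\delta]$. Choose a smooth cutoff $\varphi=\varphi(x)\in[0,1]$, supported in $\operatorname{int}U$ and equal to $1$ on $B(x_0,r/2)$.

Apply (7) to $S$ with $\psi=\varphi(\delta-u)$, apply it to $S'$ with $\psi=\varphi(\delta+u)$, and add. Writing $s=\Pi_S(g)$ and $s'=\Pi_{S'}(g)$, we get

$$-\int\varphi\,(Y_s-Y_{s'})u\,d\mu\le-\int\big[(\delta-u)Y_s\varphi+(\delta+u)Y_{s'}\varphi\big]\,d\mu\le2\delta M\|\nabla\varphi\|_\infty\operatorname{vol}U.$$

Almost everywhere on $\{|T_S-T_{S'}|\ge\delta\}$ we have $du=0$. Almost everywhere on its complement we have $du=dT_s-dT_{s'}$, and there (6) gives

$$-(Y_s-Y_{s'})u\ge\omega(s,s')-M\delta.$$

The conclusion follows. □

### 4.2. Comparison of two targets

We now prove the main result. The two targets need not be close to each other, which will matter in Section 4.3.

**Theorem 4.2.** *Let $S,S'$ be nonempty and closed, and let $X$ be a ball of radius $R$ centered at a point of $S$. Then, for all $\delta>0$,*

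$$\int_{\{x\in X,\ |T_S-T_{S'}|\le\delta\}}\|\Pi_S-\Pi_{S'}\|^2\,d\mu\ \lesssim\ R^n(R+\delta)\,\delta. \tag{8}$$

**Proof.** After doubling $\delta$, it is enough to integrate over $E=\{|T_S-T_{S'}|<\delta\}$. Put $r_0=1/(32\kappa^2)$ and $r=r_0/(64\kappa)$.

*Step 1: a local estimate.* Assume $d_S(x_0)=1$ and $\delta\le1/4$. If $g\in E$ and $x\in B(x_0,r)$, then $T_S(g)$ and $T_{S'}(g)$ lie in $[1/2,2\kappa]$. Both projections therefore lie in the annulus

$$A=\{z:\ 1/(4\kappa)\le\|z-x_0\|\le3\kappa\}.$$

Cover $A$ by $N=N(n,\kappa)$ balls of radius $r$ centered in $A$. Fix two centers $p,p'$, possibly equal. Let $E_{p,p'}$ be the set of $g\in E$ such that $x\in B(x_0,r/2)$, $\Pi_S(g)\in B(p,r)$ and $\Pi_{S'}(g)\in B(p',r)$. We distinguish two cases.

(i) If $\|p-p'\|\le r_0/2$, take $\Sigma=B(p,r_0)$ and $\omega(s,s')=\frac12\|s-s'\|^2$. Use the fields of Proposition 2.2, with radius $r_0$.

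(ii) If $\|p-p'\|>r_0/2$, take $\Sigma=B(p,r)\cup B(p',r)$. Let $Y_s$ be the field of Proposition 2.3 for $s$ in the first ball, and zero for $s$ in the second. Let $\omega=1/4$ on pairs from different balls, and $\omega=0$ on the other pairs.

In both cases (6) holds with $M\lesssim1$. This follows from the corresponding proposition and from (3) applied to one-point targets.

On $E_{p,p'}$, replacing $S,S'$ by $S\cap\Sigma,S'\cap\Sigma$ changes neither the minimal times nor the projections. Moreover $\|\Pi_S-\Pi_{S'}\|^2\lesssim\omega(\Pi_S,\Pi_{S'})$ there. By Proposition 4.1, the integral of $\|\Pi_S-\Pi_{S'}\|^2$ over $E_{p,p'}$ is $\lesssim\delta$.

Now sum over $p,p'$ and rescale. Whenever $t=d_S(x_0)\ge4\delta$, we obtain

$$\int_{E\cap\{x\in B(x_0,rt/2)\}}\|\Pi_S-\Pi_{S'}\|^2\,d\mu\lesssim t^{n+1}\delta. \tag{9}$$

*Step 2: covering.* By Vitali's lemma, the set $X\cap\{d_S>4\delta\}$ is covered by balls $B(x_k,rt_k/2)$ centered in it, where $t_k=d_S(x_k)\le R$ and the balls $B(x_k,rt_k/10)$ are disjoint. Thus $\sum_k t_k^{n+1}\lesssim R^{n+1}$, and (9) bounds this part of the integral by a constant times $R^{n+1}\delta$.

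On $E\cap\{d_S\le4\delta\}$ we have $\|\Pi_S-\Pi_{S'}\|\le T_S+T_{S'}\le9\kappa\delta$. This part contributes $\lesssim R^n\delta^2$. □

**Corollary 4.3.** *Let $S,S',X,R$ be as in Theorem 4.2.*

(a) *If $d_H(S,S')\le R$, then*

$$\int_{X\times SO(n)}\|\Pi_S-\Pi_{S'}\|^2\,d\mu\lesssim R^{n+1}d_H(S,S').$$

(b) *For almost every $\theta$, the map $\Pi_S^{\theta F}$ belongs to $W^{\sigma,2}_{\rm loc}(\mathbb R^n;\mathbb R^n)$ for all $0<\sigma<1/2$.*

**Proof.** (a) Take $\delta=\kappa\,d_H(S,S')$ in (8).

(b) Since $\Pi_S(x+y,\theta)=\Pi_{S-y}(x,\theta)+y$, the same choice of $\delta$ with $S'=S-y$ gives

$$\int_{X\times SO(n)}\|\Pi_S(x+y,\theta)-\Pi_S(x,\theta)\|^2\,d\mu\lesssim R^{n+1}\|y\|\qquad(\|y\|\le2R).$$

Multiply by $\|y\|^{-n-2\sigma}$ and integrate over $\|y\|\le2R$. The result is finite when $\sigma<1/2$, so the $W^{\sigma,2}(X)$ seminorm is finite for almost every $\theta$. Countably many choices of $X$ and $\sigma$ suffice. □

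### 4.3. Almost optimal points

Corollary 4.3(a) compares two fixed targets. To handle all perturbations of $S$ with a single exceptional set of rotations, we estimate the size of

$$\Pi_{S,\delta}(g)=\{s\in S:\ T_s(g)\le T_S(g)+\delta\}.$$

**Theorem 4.4.** *Let $S$ be nonempty and closed.*

(a) *If $X$ is a ball of radius $R$ centered in $S$, then for $0<\delta\le R$ and $\ell>0$,*

$$\mu\{g\in X\times SO(n):\ \operatorname{diam}\Pi_{S,\delta}(g)>\ell\}\lesssim R^{n+1}\delta/\ell^2.$$

(b) *For almost every $\theta$ and every ball $X$, there is a constant $C=C(S,F,\theta,X)$ with the following property. For every nonempty closed $S'$ with $d_H(S,S')\le\delta$, where $0<\delta\le1/2$,*

$$\int_X\max\big\{\|s-s'\|^2:\ s\in\Pi_S^{\theta F}(x),\ s'\in\Pi_{S'}^{\theta F}(x)\big\}\,dx\le C\,\delta\log^3(1/\delta).$$

**Proof.** (a) For $k\ge0$, $1\le i\le n$ and $0\le m\le7$, put

$$\lambda_k=\frac{2^k\ell}{2\sqrt n},\qquad S_{k,i,m}=\Big\{z\in S:\ z_i/\lambda_k\in\big[\tfrac m2,\tfrac{m+1}2\big]+4\mathbb Z\Big\}.$$

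Suppose $\Pi_S(g)=\{s\}$ and $\operatorname{diam}\Pi_{S,\delta}(g)>\ell$. Then some $s'\in\Pi_{S,\delta}(g)$ satisfies $\|s'-s\|>\ell/2$. Hence $\lambda_k\le|s_i'-s_i|<2\lambda_k$ for some $k$ and $i$.

Choose $m$ so that $s'$ belongs to $S'=S_{k,i,m}$. The slabs defining $S'$ have width $\lambda_k/2$ and period $4\lambda_k$, so every point of $S'$ is at distance at least $\lambda_k/2$ from $s$. Also $0\le T_{S'}(g)-T_S(g)\le\delta$.

By (8) and Chebyshev's inequality, the set of such $g$ has measure $\lesssim R^{n+1}\delta/\lambda_k^2$ for each $(k,i,m)$. Summing proves (a).

(b) It suffices to treat a sequence of balls $X$ centered in $S$, with radii $R\ge1$ tending to infinity. For $k\ge1$ put

$$I_k(\theta)=\int_X\big(\operatorname{diam}\Pi_{S,2^{-k}}(x,\theta)\big)^2\,dx.$$

The diameters are $\lesssim R$, so integrating (a) in $\ell$ gives $\int I_k\,d\theta=O(k2^{-k})$. Therefore $\sum_k2^kk^{-3}I_k(\theta)<\infty$ for almost every $\theta$. For such $\theta$, monotonicity in $\delta$ yields

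$$\int_X(\operatorname{diam}\Pi_{S,\delta})^2\,dx=O\big(\delta\log^3(1/\delta)\big)\qquad(\delta\to0).$$

Now let $s'\in\Pi_{S'}(g)$, and choose $s''\in S$ with $\|s''-s'\|\le\delta$. Then

$$T_{s''}(g)\le T_{S'}(g)+\kappa\delta\le T_S(g)+2\kappa\delta.$$

Thus $\|s-s'\|\le\delta+\operatorname{diam}\Pi_{S,2\kappa\delta}(g)$ for all $s\in\Pi_S(g)$, and (b) follows. □

## 5. The upper Lipschitz property

A closed subset of $\mathbb R^n$ is proximally smooth if and only if it has positive reach [4]. For such a set $A$, with proximal normal cone $N_A^p$, the unit normal bundle

$$\operatorname{Nor}A=\{(z,\zeta):\ z\in A,\ \zeta\in N_A^p(z),\ \|\zeta\|=1\}$$

is a closed $(n-1)$-dimensional Lipschitz submanifold of $\mathbb R^{2n}$ [14, Chapter 4]. This applies in particular to $F$.

As in [6, Theorem 5.7(ii)], a regularity assumption on just one of the two sets is enough for the next result. Here no strict convexity is needed, and $x$ need not be near $S$. Fiber products of normal bundles, which we use in the first case, are familiar from the theory of kinematic formulas (see [10]).

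**Theorem 5.1.** *Let $S$ be nonempty and closed, and assume that either*

(i) *$S$ is proximally smooth, or*

(ii) *$F$ is of class $\mathcal C^{1,1}$, that is, $\rho_F$ has a locally Lipschitz gradient on $\mathbb R^n\setminus\{0\}$.*

*Then, for almost every $\theta$, the map $\Pi_S^{\theta F}$ is a singleton and satisfies (1) at almost every $x$. Each of its selections is differentiable almost everywhere.*

**Proof.** At points of $S$, property (1) always holds with $k=1+\kappa$. By Fubini's and Stepanov's theorems, it is enough to prove (1) for $\mu$-almost every $(x,\theta)$ with $x\notin S$.

Ad (i). Consider

$$\mathcal M=\{(s,\zeta,v,\nu,\theta,t):\ (s,\zeta)\in\operatorname{Nor}S,\ (v,\nu)\in\operatorname{Nor}F,\ \theta\in SO(n),\ \theta\nu=-\zeta,\ t>0\}.$$

The condition $\theta\nu=-\zeta$ defines a smooth bundle with fiber $SO(n-1)$ over the pairs of unit vectors. Hence $\mathcal M$ is a Lipschitz manifold of dimension

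$$2(n-1)+\dim SO(n-1)+1=\dim G.$$

Define a locally Lipschitz map $\Psi:\mathcal M\to G$ by $\Psi(s,\zeta,v,\nu,\theta,t)=(s-t\theta v,\theta)$.

Let $x\notin S$ and $s\in\Pi_S(x,\theta)$. By [6, Propositions 5.3(i) and 5.5], some unit proximal normal to $S$ at $s$ is the negative of a normal to $x+T_S(x,\theta)\,\theta F$ at $s$. So there is a point of $\Psi^{-1}(x,\theta)$ with this $s$ and with $t=T_S(x,\theta)$.

Fix a countable bi-Lipschitz atlas of $\mathcal M$. By Rademacher's theorem and the area formula, almost every $(x,\theta)$ has the following property: in each chart, $\Psi$ is differentiable with invertible derivative at every preimage of $(x,\theta)$.

Suppose (1) fails at such a point, with $x\notin S$. Then there are $y_j\to x$ and $s_j\in\Pi_S(y_j,\theta)$ with

$$\operatorname{dist}(s_j,\Pi_S(x,\theta))>j\|y_j-x\|.$$

Lift these to points $m_j\in\Psi^{-1}(y_j,\theta)$ as above. A subsequence converges to some $m\in\Psi^{-1}(x,\theta)$, whose first component $s$ belongs to $\Pi_S(x,\theta)$. Invertibility of the derivative at $m$ gives $\operatorname{dist}(m_j,m)=O(\|y_j-x\|)$. Hence $\|s_j-s\|=O(\|y_j-x\|)$, a contradiction.

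Ad (ii). In local coordinates on $\{x\notin S\}$, the function $T_S$ is a minimum of functions $T_s$ with uniformly Lipschitz gradients. It is therefore semiconcave, and $dT_s(g)$ is a supergradient at $g$ whenever $s\in\Pi_S(g)$.

By Mignot's theorem [13], a maximal monotone map is differentiable, as a set-valued map, at almost every interior point of its domain. Consequently, for almost every $g$,

$$\|dT_{s'}(g')-dT_S(g)\|=O(\operatorname{dist}(g',g))\qquad\text{as }g'\to g,\ s'\in\Pi_S(g').$$

Formula (4), applied to the target $\{s'\}$, expresses $s'$ as a smooth function of $g'$, $T_{s'}(g')=T_S(g')$ and $dT_{s'}(g')$. The same function expresses $\Pi_S(g)$ through $g$, $T_S(g)$ and $dT_S(g)$. This proves (1). □

Theorem 5.12 of [6] states that the formula below holds whenever $S$ is proximally smooth, $x\notin S$, the projection of $x$ is a singleton, and (1) holds at $x$. We can now verify these hypotheses almost everywhere, for every $F$.

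**Corollary 5.2.** *Let $S$ be proximally smooth. For almost every $\theta$ and almost every $x\notin S$, the proximal subgradient of $T_S(\cdot,\theta)$ is*

$$\partial_pT_S(\cdot,\theta)(x)=N_S^p(s)\cap\big(-\partial\rho_{\theta F}(s-x)\big)\ne\emptyset,\qquad\text{where }\{s\}=\Pi_S^{\theta F}(x).$$

## 6. Examples

**1) Some orientations must be discarded.** Let $S$ be the first coordinate axis in $\mathbb R^3$. If $F=[-1,1]^3$, every $x\notin S$ has a whole segment of projections.

Even a unique projection can be very irregular. Given a continuous $\gamma:[-1,1]\to\mathbb R$, let $F$ be the convex hull of $\frac14\overline{\mathbb B}$ and the curve $v(y)=(\gamma(y),y,y^2-1)$. The functional $z\mapsto2yz_2-z_3$ vanishes on $S$ and attains its maximum over $F$ only at $v(y)$. It follows that

$$\Pi_S^F\big(b,-ty,t(1-y^2)\big)=\{(b+t\gamma(y),0,0)\}\qquad(b\in\mathbb R,\ t>0,\ |y|<1).$$

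The parameters $(b,t,y)$ are smooth coordinates on $\{x_3>0\}$, so the projection is as irregular as $\gamma$. In particular, (1) can fail throughout an open half-space for a convex target. This answers the question in [6] negatively; compare the related example in [2, §6].

In the remaining examples, $n\ge3$ and $F=[-1,1]^n$. We write $\delta_j=2^{-j^2}$, and $X_0$ denotes a sufficiently small open ball about $(2,\dots,2,0)$. Constants $c,c'>0$ depend only on $n$ unless stated otherwise.

**2) The exponent $1/2$ is optimal, even in $L^1$.** *There is a countable compact set $S$ such that, for almost every $\theta$ and every $\sigma>1/2$,*

$$\limsup_{y\to0}\ \|y\|^{-\sigma}\int_{B(0,2)}\|\Pi_S^{\theta F}(x+y)-\Pi_S^{\theta F}(x)\|\,dx=\infty. \tag{10}$$

Thus the projection is not in $W^{\sigma,1}_{\rm loc}(\mathbb R^n)$ for any $\sigma>1/2$. Unlike the Euclidean projection, it is not of locally bounded variation. Taking $S'=S-y$ shows that the powers of the Hausdorff distance in Corollary 4.3(a) and Theorem 4.4(b) cannot be increased.

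For $x$ in a neighborhood of $\overline{X_0}$, choose $t(x)>1$ so that $p=(x_i-t(x))_{i<n}$ is a unit vector with all $p_i\ge1/(2\sqrt n)$. For small $\delta>0$ put

$$J(x)=\overline{\mathbb B}\cap\big(x+(t(x)+\delta)F\big).$$

If $z\in J(x)$, then $z_i-p_i\ge-\delta$ for $i<n$, and $z_n^2+2\sum_{i<n}p_i(z_i-p_i)\le0$. Hence

$$J(x)\subseteq\big(p+[-\delta,2n\delta]^{n-1}\big)\times\big[-\sqrt{2n\delta},\sqrt{2n\delta}\,\big].$$

On the other hand, since $\sum p_i\ge1$, the set $J(x)$ contains the two boxes

$$A^\pm(x)=\big(p+[-\delta,-\delta/2]^{n-1}\big)\times\pm\big[\sqrt\delta/4,\sqrt\delta/2\big].$$

All three sets have volume comparable to $\delta^{n-1/2}$. Put $y=5n\delta e_1$. Since $p_1-p_2=x_1-x_2$, comparing the values of $z_1-z_2$ shows that $J(x)$ and $J(x+y)$ are disjoint.

Let $P$ be a Poisson process in $\overline{\mathbb B}$ with intensity $\delta^{1/2-n}$. For each $x\in X_0$, with probability at least $c$,

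$$\emptyset\ne P\cap J(x)\subseteq A^+(x),\qquad \emptyset\ne P\cap J(x+y)\subseteq A^-(x+y).$$

On this event, the projections of $x$ and $x+y$ onto $P$ are at least $\sqrt\delta/2$ apart. Since $X_0$ has finite volume, Fubini's theorem shows that, with probability at least $c'$, this occurs for a set of $x\in X_0$ of volume at least $c'$. The law of $P$ is rotation invariant, so the same holds for $\theta F$, $\theta X_0$ and $\theta y$.

Take independent processes $P_j$ with parameters $\delta_j$. Put $L=10n$, $r_j=L^{-j}$, and

$$S=\{0\}\cup\bigcup_{j\ge1}r_j(Le_1+P_j).$$

The cubes used above lie in $B(0,6\sqrt n)$. After rescaling and translating, the cubes belonging to the $j$th cluster therefore meet no other part of $S$.

Fix $\theta$. By the second Borel–Cantelli lemma, almost surely there are infinitely many $j$ for which the integral in (10) is at least $c\,r_j^{n+1}\sqrt{\delta_j}$ at $y=5nr_j\delta_j\theta e_1$. For every $\sigma>1/2$,

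$$\frac{r_j^{n+1}\sqrt{\delta_j}}{(r_j\delta_j)^\sigma}\to\infty.$$

By Fubini's theorem, almost every realization of $S$ satisfies (10) for almost every $\theta$.

**3) Proximal smoothness cannot be replaced by $\mathcal C^{1,\alpha}$ regularity.** *There is a compact target $S$, whose boundary is of class $\mathcal C^{1,\alpha}$ for all $\alpha<1$, such that for almost every $\theta$ property (1) fails at every point of $\theta X_0$.*

Set

$$w(z)=\sum_{i=1}^n\sin^2(\pi z_i),\qquad h(z)=\sum_{j\ge1}b_j\,w(z/\delta_j),\qquad b_j=\varepsilon\, j!\,\delta_j^2,$$

and let $f(z)=\|z\|^2+h(z)$ and $S=\{f\le1\}$. The function $h$ is of class $\mathcal C^{1,\alpha}$ for all $\alpha<1$. We choose $\varepsilon=\varepsilon(n)>0$ so that $h$ and $\nabla h$ are uniformly small. In particular, $\nabla f\ne0$ on the boundary of $S$.

Assume that the coordinates of $u=\theta e_n$ are rationally independent, which holds for almost every $\theta$. Write $z^i=\langle z,\theta e_i\rangle$. Let $x\in\theta X_0$, $t=T_S(x,\theta)$ and $s\in\Pi_S^{\theta F}(x)$.

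We first locate $s$. It minimizes $f$ over the cube $Q=x+t\theta F$, with $f(s)=1$. By the first order condition, $s$ is the Euclidean projection of the small vector $-\nabla h(s)/2$ onto $Q$. Also $t\ge x^1-1>3/4$. Thus $s^n$ is small, and $s^i$ is close to $\max\{x^i-t,0\}$ for $i<n$.

These $n-1$ numbers are close to one another, and $\|s\|$ is close to $1$. Each of them is therefore close to $(n-1)^{-1/2}$, which forces $s^i=x^i-t$ for $i<n$. Consequently,

$$s^1-s^2=x^1-x^2,\qquad f(s+\tau u)\ge f(s)\quad\text{for }|\tau|\le1/2. \tag{11}$$

We claim that

$$\operatorname{dist}(s,\delta_j\mathbb Z^n)=o(\delta_j)\quad\text{as }j\to\infty,\text{ uniformly in }x\text{ and }s. \tag{12}$$

Fix $\eta>0$. By Kronecker's theorem and compactness of the torus, there is $K$ such that, for every $z$ and either prescribed sign, some $\tau$ of that sign satisfies $|\tau|\le K$ and $w(z+\tau u)<\eta$.

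Write $f=f_j+b_jw(\cdot/\delta_j)+h_j$, where $h_j$ collects the terms of index greater than $j$. Then $\|D^2f_j\|_\infty=o(j!)$ and $\|h_j\|_\infty=o(b_j)$. Choose $\tau$ for $z=s/\delta_j$, with its sign such that $\tau\langle\nabla f_j(s),u\rangle\le0$. For large $j$, (11) and Taylor's formula give

$$0\le f(s+\tau\delta_ju)-f(s)\le b_j\big(\eta-w(s/\delta_j)+o(1)\big).$$

Since $\eta$ is arbitrary and $w$ is periodic and vanishes only on $\mathbb Z^n$, (12) follows.

Finally, suppose (1) holds at $x$ with constant $k$, and put $y=x+\frac{\delta_j}{2k}\theta e_1$. For large $j$ there are $s\in\Pi_S^{\theta F}(x)$ and $s'\in\Pi_S^{\theta F}(y)$ with $\|s-s'\|\le\delta_j/2$. By (12), they are close to the same point of $\delta_j\mathbb Z^n$, so $\|s-s'\|=o(\delta_j)$. But (11) gives $\|s-s'\|\ge\delta_j/(2\sqrt2\,k)$, a contradiction.
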